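\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,times}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}

\title{Learning Ising Models from Unknown Dynamics:\\ Degree-Free Algorithms and Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

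\begin{document}
\maketitle

\begin{abstract}
We consider learning an Ising model from one trajectory of a single-site process when only the changes of the configuration are visible. Gaitonde, Moitra, and Mossel gave the first efficient algorithms in this observation model. They assume a graph of maximum degree $d$, pay a factor $2^d$ to learn the parameters, and find the graph only for Markov chains that meet consistency and stability conditions. They asked whether the dependence on the degree can be removed, and whether more general chains can be handled.

We answer both questions at once. Suppose only that the flip rates obey detailed balance, lie in $[\kappa,1]$, and change by at most $L$ per unit time in expectation. The rates are unknown and may depend on every spin, on the history, and on hidden variables. For fixed $\kappa$, we recover all couplings to accuracy $\eps$, on any graph and from any initial state, with observation time $T=(L/\eps)^{O(\log(1/\eps))}\log n$ and runtime $O(n^2T)$. We prove a matching lower bound of $(L/\eps)^{\Omega(\log(1/\eps))}\log n$. When the rates are given by an unknown monotone Lipschitz function of the local field, as for the Glauber and Metropolis chains, our bounds become polynomial in all parameters and remain free of the degree.
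\end{abstract}

\tableofcontents

\section{Introduction}

An Ising model is a distribution on $\{-1,1\}^n$ of the form
\[
\pi(\bm x)\propto\exp\Big(\tfrac12\bm x^TA\bm x+\bm h^T\bm x\Big),
\]
where $A$ is a symmetric matrix of couplings with zero diagonal and $\bm h$ is a vector of external fields. The support of $A$ is the dependence graph of the model. Recovering $A$ from independent samples is well understood: $O(\log n)$ samples and $O(n^2\log n)$ time give constant accuracy as soon as the rows of $(A,\bm h)$ have bounded $\ell_1$ norm, whatever the degrees are~\cite{KM17}.

Data often comes instead from a system that evolves in time. Bresler, Gamarnik, and Shah~\cite{BGS18} began the study of learning from a trajectory of the Glauber dynamics, assuming that the learner sees every attempt of a site to update. Gaitonde, Moitra, and Mossel~\cite{GMM} showed that seeing the flips is enough. On graphs of maximum degree $d$, they recover the graph with observation time $\poly(d)\log n$, and then the parameters with observation time $\widetilde O(2^d)\,\poly(1/\eps)\log n$.

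Two restrictions remain in their work, and they raise both as open questions. The first is the degree bound, which is not needed with independent samples. The second concerns the dynamics. Their structure learning algorithm needs a \emph{site-consistent} chain, in which the rate of flipping to $+1$ is a fixed monotone function of the local field. This function must also satisfy a stability condition. An observer of a physical or social system rarely has such a guarantee. For example, people in a network may become more or less active with the season, with the behavior of strangers, or with their own recent decisions. None of this affects detailed balance, but all of it violates site-consistency.

In this work, we remove both restrictions, and we determine the cost of knowing nothing about the update rule.

\subsection{Main Results}

Let $r_i^+(t)$ and $r_i^-(t)$ be the rates at which site $i$ would flip to $+1$ and to $-1$ at time $t$. We call the dynamics \emph{$(\kappa,L)$-regular} if the following hold (Assumption~\ref{as:reg} is the formal version):
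\begin{itemize}
\item Both rates lie in $[\kappa,1]$.
\item Their ratio is the one prescribed by detailed balance for $\pi$, and they do not jump when $i$ flips.
\item Each has conditional expected total variation at most $L$ per unit time.
\end{itemize}
The process need not be Markov. The learner knows $\kappa$ and $L$ and sees only the trajectory. We assume nothing further about $(A,\bm h)$, although the conditions imply that its width is at most $\lambda:=\frac12\log(1/\kappa)$. Every chain allowed by \cite[Assumption 2]{GMM} is regular, with $L$ independent of the degree.

\begin{theorem}[Theorem~\ref{thm:main}(a), specialized]\label{thm:i1}
Fix $\kappa>0$. There is an algorithm that observes any $(\kappa,L)$-regular dynamics, from any initial state, for time
\[
T=(L/\eps)^{O(\log(1/\eps))}\cdot\log n,
\]
and with high probability outputs $\widehat A$ with $\max_{i,j}|\widehat A_{ij}-A_{ij}|\le\eps$. Its runtime is $O(n^2T)$.
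\end{theorem}

If all nonzero couplings have magnitude at least $\alpha$, then taking $\eps=\alpha/3$ and thresholding recovers the graph. So the $O(\log n)$ observation time and $O(n^2\log n)$ runtime of \cite[Theorem 1.1]{GMM} hold without site-consistency, stability, locality, or the Markov property. They also hold for the values of the couplings on graphs of any degree. The constant in the exponent depends on $\kappa$. A second algorithm, cubic in $n$, makes $T/\log n$ quasi-polynomial in $L$, $1/\eps$ and $1/\kappa$ jointly (Theorem~\ref{thm:main}(b)).

The form of the bound in Theorem~\ref{thm:i1} is optimal.

\begin{theorem}[Theorem~\ref{thm:lower}, informal]\label{thm:i2}
For $\kappa=1/16$ and every $L\ge1$, any algorithm with the accuracy guarantee of Theorem~\ref{thm:i1} needs $T\ge(L/\eps)^{\Omega(\log(1/\eps))}\log n$, even if the graph has a single edge.
\end{theorem}

The hard instances can be learned with polynomial dependence on $1/\eps$ if update attempts are visible (Proposition~\ref{prop:attempts}). The two observation models are therefore separated by a superpolynomial factor.

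Finally, the superpolynomial cost disappears for site-consistent chains, even when the rule is unknown.

\begin{theorem}[Theorem~\ref{thm:main}(c), informal]\label{thm:i3}
Suppose that each $r_i^+$ is an unknown nondecreasing $\Gamma$-Lipschitz function of the local field. Then on any graph, $A$ can be learned to accuracy $\eps$ with observation time $\poly(\Gamma,1/\kappa,1/\eps)\log n$ and runtime $\poly(\Gamma,1/\kappa,1/\eps)\,n^2\log n$.
\end{theorem}

On graphs of maximum degree $d$, each algorithm also recovers $\bm h$ after replacing $\eps$ by $\eps/(16d)$. For the Glauber and Metropolis chains, the factor $2^d$ in \cite[Theorem 1.2]{GMM} thus disappears for $A$ and becomes $\poly(d)$ for $\bm h$.

We note two limits of these results. First, the class in \cite{GMM} formally allows rules that are not Lipschitz. For those we have only the general bound, which is quasi-polynomial in $1/\alpha$ and $1/\eps$. Second, our lower bound uses hidden variables. We do not know whether $\poly(1/\eps)\log n$ is achievable for all regular time-homogeneous Markov chains on $\{-1,1\}^n$.

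\subsection{Other Related Work}

\noindent\textbf{Learning Graphical Models from Dynamics.} The closest work is \cite{GMM}; see also the extended abstract \cite{GMM26}. We take from it the principle that the probability of a short flip pattern approximates a product of rates. Gaitonde and Mossel~\cite{GM24} obtain degree-free guarantees by logistic regression, but they need visible attempts that resample from the conditional law of $\pi$. Visible attempts are also assumed for higher-order fields in \cite{GMM25}. Gaussian models under Glauber dynamics are treated in \cite{SWMM26,TD26}. Jayakumar, Lokhov, Misra, and Vuffray~\cite{JLMV24} allow general reversible chains, but take as input samples from a metastable state.

\medskip\noindent\textbf{Online Learning.} Learning an Ising model by multiplicative weights, and converting prediction error to parameter error by anticoncentration, is the approach of Klivans and Meka~\cite{KM17}. The predictor inside Theorem~\ref{thm:i3} adapts ideas from the Isotron~\cite{KS09}, defensive forecasting~\cite{VTS05}, and the use of calibration for single-index models~\cite{GGKS23}. We claim no novelty for that subroutine. Choosing an estimate by a pairwise tournament is classical~\cite{DL01}.

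\medskip\noindent\textbf{Polynomial Methods.} Estimating a functional through polynomial approximation, and proving lower bounds by matching moments, are established techniques~\cite{LNS99,WY20}. One of our polynomials is a variant of Newman's construction for rational approximation of $|x|$~\cite{New64}.

\section{Technical Overview}

Fix a site $i$ with local field $H$. Let $c$ be its current flip rate and $\bar c$ the rate at which it would flip back. Detailed balance says that
\[
c=s\,e^{-X_iH},\qquad \bar c=s\,e^{X_iH},
\]
where $s=\sqrt{c\bar c}\in[\kappa,1]$ is the \emph{speed} of the site. The Ising model determines $H$ and says nothing about $s$.

\subsection{Prior Work and Challenges}

The cycle statistics of \cite{GMM} test whether $c\bar c=s^2$ changes when another site $j$ flips. For site-consistent and stable chains this is evidence of an edge. In general it is not: $s$ may depend on a non-neighbor, or it may be constant. Their parameter estimator tabulates the rates on the $2^d$ states of a neighborhood. In our setting the speed may never repeat, so we must cancel it without learning it.

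\subsection{Cancelling the Speed with Bursts}

A \emph{burst} of $m$ flips of site $i$ in a short window has probability proportional to $c\bar cc\bar c\cdots$, with $m$ factors. This product is $s^m$ for even $m$ and $s^me^{-X_iH}$ for odd $m$. No power of $s$ is both even and odd, but an even and an odd polynomial can nearly agree on $[\kappa,1]$. Combining the odd bursts into a statistic $P$ and the even bursts into a statistic $Q$, we get
\[
\E[P\mid\text{past}]\approx\E[Q\mid\text{past}]\cdot e^{-X_iH}
\]
for every value of $s$. The speed survives only as a common positive weight. Such a weight does not move the minimizer of the convex loss $u\mapsto Qe^u-Pu$, so we can fit $H$ by online regression.

\subsection{Why Long Bursts Are Necessary}

We construct two laws for a hidden speed whose first $K\asymp\log(1/\eps)$ even moments agree and whose odd moments differ by the factor $e^{\pm\eps}$. This hides a coupling of size $\eps$ for the next $K$ flips. The two laws are so close that we can restore the relation between them $L\eps^{-1/4}$ times per unit time within the variation budget. Information then leaks only when more than $K$ flips occur between two restorations.

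\section{Preliminaries}

\noindent\textbf{Notation.} We write $a\pm b$ for a number within $b$ of $a$. The vectors $\bm x^{i\mapsto\sigma}$ and $\bm x^{\oplus k}$ are $\bm x$ with coordinate $i$ set to $\sigma$ and with coordinate $k$ flipped. Logarithms are natural. Without loss of generality $\kappa\le e^{-2}$, $L\ge1$, and $\eps,\beta\le1/2$, where $\beta$ is the failure probability. We set
\begin{equation}\label{eq:params}
\lambda=\tfrac12\log\tfrac1\kappa\ge1,\qquad
\zeta=\frac16\Big(\frac{\kappa\eps}{64\lambda}\Big)^2,\qquad
\xi=\frac{\kappa^2\eps^2\zeta}{2000\lambda}.
\end{equation}
Note that $e^{-2\lambda}=\kappa$ and $1/\xi\le\poly(1/\kappa\eps)$. From now on, \emph{with high probability} means with failure probability at most $\beta(\xi/n)^{10}$.

\subsection{Regular Single-Site Dynamics}

The local field at $i$ is $H_i(\bm x)=\sum_{k\ne i}A_{ik}x_k+h_i$. Let $(\G_t)$ be a filtration satisfying the usual conditions. Each site has a unit-rate Poisson clock whose rings carry independent uniform marks in $[0,1]$. The clocks are adapted, and their parts after time $t$ are independent of each other and of $\G_t$. Each site also has two adapted processes $r_i^+,r_i^-$ that are right-continuous with left limits. The initial state $X^0$ is $\G_0$-measurable. If clock $i$ rings at time $t$ with mark $U$ while site $i$ has value $-\sigma$, then the site flips to $\sigma$ exactly when $U\le r_i^\sigma(t-)$.

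\begin{assumption}[$(\kappa,L)$-regularity]\label{as:reg}
For every site $i$ and sign $\sigma$:
\begin{enumerate}
\item (Nondegeneracy) $\kappa\le r_i^\sigma(t)\le1$ for all $t$.
\item (Detailed Balance) $r_i^+(t)/r_i^-(t)=e^{2H_i(X^t)}$ for all $t$, and $r_i^\sigma$ does not jump when site $i$ flips.
\item (Bounded Drift) If $V(t)$ is the total variation of $r_i^\sigma$ on $[0,t]$, then $V(t)-Lt$ is a supermartingale.
\end{enumerate}
\end{assumption}

Every configuration has positive probability at time $1$. The first two conditions therefore give $|H_i|\le\lambda$ everywhere, that is, $\sum_k|A_{ik}|+|h_i|\le\lambda$.

\subsection{Reversible and Site-Consistent Chains}

A reversible single-site Markov chain with kernels $\mathsf P_i$ has rates $r_i^\sigma(\bm x)=\mathsf P_i(\bm x^{i\mapsto-\sigma},\bm x^{i\mapsto\sigma})$, which do not depend on $x_i$. Suppose these are at least $\kappa$. Since each site flips at rate at most $1$, the chain is regular for any
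\begin{equation}\label{eq:sens}
L\ge\max_{i,\sigma,\bm x}\sum_{k\ne i}|r_i^\sigma(\bm x^{\oplus k})-r_i^\sigma(\bm x)|.
\end{equation}
If each rate depends on at most $d$ sites, we may take $L=d$. The chains in \cite[Assumption 2]{GMM} are $\gamma$-bounded, which implies that flipping $x_k$ changes $\log r_i^\sigma$ by at most $\gamma|A_{ik}|$. As rates are at most $1$, any $L\ge\gamma\lambda$ works for them.

\begin{definition}\label{def:cons}
For $\Gamma\ge1$, a reversible chain with rates in $[\kappa,1]$ is \textbf{$\Gamma$-consistent} if for each $i$ there is a nondecreasing $\Gamma$-Lipschitz function $F_i:[-\lambda,\lambda]\to[0,1]$ with $r_i^+(\bm x)=F_i(H_i(\bm x))$.
\end{definition}

The Glauber rule $F(H)=1/(1+e^{-2H})$ and the Metropolis rules $F(H)=\min\{ae^{2H},b\}$ with $a,b\in(0,1]$ are $2$-consistent. Since $F(H)e^{-2H}$ is $(3\Gamma/\kappa)$-Lipschitz, \eqref{eq:sens} shows that a $\Gamma$-consistent chain is regular with $L=6\Gamma\lambda/\kappa$.

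\subsection{Observations}

The learner sees $(X^t)$, but not the clocks or the rates. Our algorithms work in rounds $t=1,\dots,T$. Round $t$ uses only $X^t$ and the number of flips of each site in a window $(t,t+\delta]$ with $\delta\le1/2$. Runtimes count real arithmetic operations, including $\exp$ and $\log$, on this input.

Each row is learned separately, so we fix a site $i$ until Section~\ref{sec:final}. Let $\bth$ be row $i$ of $A$ with $h_i$ placed in coordinate $i$. Put $\phi(\bm x)=\bm x^{i\mapsto+1}$ and $\bm z_t=-X_i^t\,\phi(X^t)$. Then $\|\bth\|_1\le\lambda$ and $H_i=\ip{\bth}{\phi}$. Writing $c(t)=r_i^{-X_i^t}(t)$, $\bar c(t)=r_i^{X_i^t}(t)$ and $s_t=\sqrt{c(t)\bar c(t)}\in[\kappa,1]$, detailed balance reads
\begin{equation}\label{eq:db}
c(t)=s_te^{\ip{\bth}{\bm z_t}},\qquad\bar c(t)=s_te^{-\ip{\bth}{\bm z_t}}.
\end{equation}

\section{Anticoncentration of Dynamics}

The rates may react to the trajectory, so we use only events that are determined by the clocks.

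\begin{lemma}[Steering]\label{lem:steer}
Let $0<\eta\le1/2$ and $t\ge1$. Let a set $S$ of at most two sites, signs $\bm b\in\{-1,1\}^S$, and $\bm u\in\mathbb R^n$ be $\G_{t-\eta}$-measurable. Given $\G_{t-\eta}$, with probability at least $(\kappa\eta)^2/6$,
\[
X_S^t=\bm b\qquad\text{and}\qquad\sum_{k\notin S}|u_k|\,|X_k^t-X_k^{t-\eta}|\le4\eta\|\bm u\|_1.
\]
\end{lemma}
\begin{proof}
For $k\in S$, ask for no ring in $(t-\eta,t]$ if $X_k^{t-\eta}=b_k$. Otherwise ask for exactly one ring, with mark at most $\kappa$. Either event forces $X_k^t=b_k$ and has probability at least $\kappa\eta e^{-\eta}$. The total weight $|u_k|$ of the sites outside $S$ that ring has mean at most $\eta\|\bm u\|_1$. By Markov's inequality it is at most $2\eta\|\bm u\|_1$ with probability at least $1/2$. These events are conditionally independent, and $e^{-2\eta}/2\ge1/6$.
\end{proof}

\begin{corollary}\label{cor:anti}
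Let $\bm u$ be $\G_{t-1/2}$-measurable with $\|\bm u\|_1\le4\lambda$. On the event that $|u_j|\ge\eps/2$ for some $j\ne i$,
\[
\Pr\big(X_i^t=+1,\ |\ip{\bm u}{\bm z_t}|\ge\eps/4\ \big|\ \G_{t-1/2}\big)\ge\zeta.
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:steer} with $\eta=\eps/(64\lambda)$, $S=\{i,j\}$ and $b_i=+1$. Choose $b_j$ so that $u_jb_j$ has the sign of $u_i+\sum_{k\ne i,j}u_kX_k^{t-\eta}$. On the resulting event, $|\ip{\bm u}{\bm z_t}|\ge\eps/2-16\eta\lambda=\eps/4$.
\end{proof}

\section{Bursts and Signals}

We now build the statistics that will be fed to the regression. They have the following form.

\begin{definition}\label{def:signal}
Let $\|\bvt\|_1\le2\lambda$ and $0<\rho\le B$. Let $(P_t,Q_t)_{t=1}^T$ satisfy $|P_t|\le B$ and $0\le Q_t\le B$, where $(P_t,Q_t)$ is computed from the observations up to time $t+1/2$. Put
\[
p_t=\E[P_t\mid\G_t],\qquad q_t=\E[Q_t\mid\G_t],\qquad b_t=p_t-q_te^{\ip{\bvt}{\bm z_t}}.
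\]
The sequence is an \textbf{additive $(B,\rho)$-signal} for $\bvt$ if $q_t\ge\rho$ whenever $X_i^t=+1$, and $\sum_t|b_t|\le\xi\rho T$ with high probability. It is a \textbf{multiplicative $(B,\rho)$-signal} for $\bvt$ if $q_t\ge\rho$ and $|b_t|\le\xi q_t$ for all $t$.
\end{definition}

\subsection{Burst Statistics}

For $m\ge0$, define
\[
Y_{t,m}=m!\,\delta^{-m}\,\one\{\text{site $i$ flips at least $m$ times in }(t,t+\delta]\},\qquad
w_m(t)=c(t)^{\lceil m/2\rceil}\bar c(t)^{\lfloor m/2\rfloor}.
\]
The next estimate is a one-site analogue of \cite[Proposition 5.1]{GMM}. The proof there conditions on no neighbor updating, which is not possible here.

\begin{proposition}\label{prop:burst}
Under Assumption~\ref{as:reg}, $\E[Y_{t,m}\mid\G_t]=w_m(t)\pm2mL\delta$.
\end{proposition}
\begin{proof}
Put $b=t+\delta$ and $E_m=\sum_{k=1}^m(1+kL)$. We show by induction on $m$ that for every stopping time $\tau\le b$,
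\begin{equation}\label{eq:ind}
\Pr\big(\text{$i$ flips at least $m$ times in }(\tau,b]\mid\G_\tau\big)=w_m(\tau)\frac{(b-\tau)^m}{m!}\pm E_m\frac{(b-\tau)^{m+1}}{(m+1)!}.
\end{equation}
The case $m=0$ is trivial. For $m\ge1$, let $\tau_1$ be the first flip of $i$ after $\tau$. The rates $r_i^\pm$ do not jump at $\tau_1$, so $c$ and $\bar c$ are exchanged there. Hence
\[
c(\tau_1-)\,w_{m-1}(\tau_1)=w_m(\tau_1-).
\]
Apply the induction hypothesis at $\tau_1$ on the event $\{\tau_1\le b\}$. Flips of $i$ have intensity $c(u-)\le1$, so Fact~\ref{fact:comp} shows that the left side of \eqref{eq:ind} equals
\[
\int_\tau^b\E\big[\one\{u<\tau_1\}w_m(u)\mid\G_\tau\big]\frac{(b-u)^{m-1}}{(m-1)!}\,du\ \pm\ E_{m-1}\frac{(b-\tau)^{m+1}}{(m+1)!}.
\]
Before $\tau_1$ the value of $X_i$ is fixed, so $w_m$ is a fixed product of $m$ rates in $[0,1]$. By bounded drift and optional stopping, each factor moves by at most $L(u-\tau)$ in conditional expectation. Also $\Pr(\tau_1\le u\mid\G_\tau)\le u-\tau$. The expectation inside the integral is therefore $w_m(\tau)\pm(1+mL)(u-\tau)$. Integrating gives \eqref{eq:ind}.

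Finally take $\tau=t$, and note that $E_m/(m+1)\le1+mL/2\le2mL$ for $m\ge1$.
\end{proof}

\subsection{Signals for Regular Dynamics}

Let $R(s)=\sum_{m=0}^Ka_ms^m$ have degree $K\ge1$ and nonnegative coefficients. Define
\begin{equation}\label{eq:PQ}
\delta=\frac{\kappa\xi R(\kappa)}{32KLR(1)},\qquad P_t=\sum_{m\text{ odd}}a_mY_{t,m},\qquad Q_t=\sum_{m\text{ even}}a_mY_{t,m},
\end{equation}
and put $B=K!\,\delta^{-K}R(1)$ and $\rho=R(\kappa)/4$.

\begin{lemma}\label{lem:poly}
If $|R(-s)|\le\frac{\kappa\xi}8R(\kappa)$ for all $s\in[\kappa,1]$, then \eqref{eq:PQ} is an additive $(B,\rho)$-signal for $\bth$. If $|R(-s)|\le\frac{\kappa\xi}8R(s)$ for all $s\in[\kappa,1]$, then it is a multiplicative one.
\end{lemma}
\begin{proof}
Clearly $0\le P_t,Q_t\le B$. Write $s=s_t$ and $a=\ip{\bth}{\bm z_t}$. By \eqref{eq:db}, $w_m(t)$ is $s^m$ for even $m$ and $s^me^a$ for odd $m$. Proposition~\ref{prop:burst} gives
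\[
q_t=\frac{R(s)+R(-s)}2\pm\frac{\kappa\xi R(\kappa)}{16},\qquad
p_t=e^a\,\frac{R(s)-R(-s)}2\pm\frac{\kappa\xi R(\kappa)}{16}.
\]
Since $R(\kappa)\le R(s)$, either hypothesis gives $q_t\ge R(s)/4\ge\rho$. Since $e^a\le1/\kappa$,
\[
|b_t|\le|R(-s)|/\kappa+\xi R(\kappa)/8.
\]
This is at most $\xi R(\kappa)/4=\xi\rho$ in the first case, and at most $\xi R(s)/4\le\xi q_t$ in the second.
\end{proof}

\begin{corollary}\label{cor:signals}
Under Assumption~\ref{as:reg}, there are an additive and a multiplicative signal for $\bth$ with $B/\rho\le(L\kappa^{-K})^{O(K)}$, where respectively
\[
K=O\big(\kappa^{-1/2}\log(1/\kappa\eps)\big)\qquad\text{and}\qquad K=O\big(\log(1/\kappa)\log(1/\kappa\eps)\big).
\]
\end{corollary}
\begin{proof}
For the additive signal, let $K=\lceil\kappa^{-1/2}\log(16/\kappa\xi)\rceil$ and $R(s)=\mathsf T_K(1+2s)$, where $\mathsf T_K$ is the Chebyshev polynomial. All roots of $R$ are negative, so its coefficients are positive. We have $|R(-s)|\le1$ on $[0,1]$. The bound $\mathsf T_K(x)\ge\frac12(x+\sqrt{x^2-1})^K$ for $x\ge1$ gives
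\[
R(\kappa)\ge\tfrac12(1+2\sqrt\kappa)^K\ge\tfrac12e^{K\sqrt\kappa}\ge8/(\kappa\xi).
\]

For the multiplicative signal, let $m=\lceil\log(8/\kappa\xi)\rceil$ and, following Newman~\cite{New64}, take geometrically spaced roots:
\[
R(s)=\prod_{l=0}^{\lceil\log_2(1/\kappa)\rceil}(s+2^{-l})^m.
\]
Each ratio $|2^{-l}-s|/(2^{-l}+s)$ is at most $1$. For $s\in[\kappa,1]$, some $l$ has $2^{-l-1}\le s\le2^{-l}$, and that ratio is at most $1/3$. So $|R(-s)|/R(s)\le3^{-m}\le\kappa\xi/8$.

In both cases $R(1)/R(\kappa)\le\kappa^{-K}$. Also $K\ge\log(1/\xi)$, so $K$ and $1/\xi$ are at most $\kappa^{-K}$. Thus $1/\delta\le L\kappa^{-O(K)}$, and the bound on $B/\rho$ follows.
\end{proof}

\subsection{Signals for Site-Consistent Chains}

For consistent chains, single flips suffice. We learn to predict $r_i^+$ in the rounds where $X_i^t=-1$. We then use the prediction as $Q_t$ in the rounds where $X_i^t=+1$.

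\begin{proposition}\label{prop:cons}
For a $\Gamma$-consistent chain and $T\ge\poly(\Gamma/\kappa\eps)\log(n/\beta)$, there is an additive $(B,\kappa)$-signal for $2\bth$ with $B=\poly(\Gamma/\kappa\eps)$. It takes $O(n)+\poly(\Gamma/\kappa\eps)$ operations per round and does not use $F_i$.
\end{proposition}
\begin{proof}
Write $F=F_i$, $H_t=H_i(X^t)$, and $\one_t^-=\one\{X_i^t=-1\}$. Set $\eta=\kappa^2\xi/(100\lambda\Gamma)$. Let $M$ be the least positive integer such that $\nu=1/M$ satisfies
\begin{equation}\label{eq:nu}
60\sqrt{\lambda\Gamma\nu}/(\kappa\eta)^2\le\kappa^2\xi/8.
\end{equation}
Take $\delta=\nu/L$ and $B=1/\delta$. By Proposition~\ref{prop:burst}, $Y_t:=Y_{t,1}$ has conditional mean $c(t)\pm2\nu$. Every regret and martingale deviation below is at most $\poly(\Gamma/\kappa\eps)\sqrt{T\log(n/\beta)}$ by Facts~\ref{fact:eg} and~\ref{fact:azuma}. For $T$ as in the statement, we may therefore assume that each is at most $\nu T$.

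\emph{Step 1: a convex family of inverse rules.} Let $\psi_l(y)$ be $My-l+1$ clipped to $[0,1]$. Define
\[
g_{\bm\omega}(y)=\frac y\Gamma+\omega_0+\sum_{l=1}^M\omega_l\psi_l(y),\qquad
\Omega=\{\bm\omega:\|\bm\omega\|_1\le6\lambda,\ \omega_1,\dots,\omega_M\ge0\}.
\]
For $\bm\omega\in\Omega$, the function $g_{\bm\omega}$ is a bijection of $\mathbb R$ with slope at least $1/\Gamma$. Extend $F$ to $\mathbb R$ with slope $\Gamma$ outside $[-\lambda,\lambda]$. Choose $a_0<\dots<a_M$ in $[-2\lambda,2\lambda]$ with $F(a_l)=l\nu$, $a_0\le-\lambda$ and $a_M\ge\lambda$. Put $\omega^*_0=a_0$ and $\omega_l^*=a_l-a_{l-1}-\nu/\Gamma\ge0$. Then $\bm\omega^*\in\Omega$, and $g_*:=g_{\bm\omega^*}$ satisfies $g_*(l\nu)=a_l$. By monotonicity, $g_*^{-1}=F\pm\nu$ on $[-\lambda,\lambda]$.

\emph{Step 2: prediction when $X_i^t=-1$.} Maintain $\bm u_t$ in the $\ell_1$ ball of radius $\lambda$ and $\bm\omega_t\in\Omega$ using two copies of the algorithm of Fact~\ref{fact:eg}. Let $f_t(\bm x)=g_{\bm\omega_t}^{-1}(\ip{\bm u_t}{\phi(\bm x)})$ and $y_t=f_t(X^t)$. In round $t$, use the affine loss
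\[
(\bm u,\bm\omega)\mapsto\one_t^-\,(y_t-Y_t)\big(\ip{\bm u}{\phi(X^t)}-g_{\bm\omega}(y_t)\big).
\]
Here $|y_t|\le7\lambda\Gamma$, and so $|H_t-g_*(y_t)|\le14\lambda$. The loss vanishes at $(\bm u_t,\bm\omega_t)$. Comparing with $(\bth,\bm\omega^*)$ therefore gives
\[
\sum_t\one_t^-(Y_t-y_t)(H_t-g_*(y_t))\le2\nu T.
\]
Let $y_t^*=g_*^{-1}(H_t)$. When $X_i^t=-1$ we have $\E[Y_t\mid\G_t]=y_t^*\pm3\nu$. The slope bound gives $(y_t^*-y_t)(H_t-g_*(y_t))\ge(y_t^*-y_t)^2/\Gamma$. By Fact~\ref{fact:azuma}, $\sum_t\one_t^-(y_t^*-y_t)^2\le45\lambda\Gamma\nu T$.

Define the error $e_t(\bm x)=|f_t(\bm x)-F(H_i(\bm x))|$. Then $\sum_t\one_t^-e_t(X^t)^2\le100\lambda\Gamma\nu T$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:minus}
\sum_t\one_t^-e_t(X^t)\le10\sqrt{\lambda\Gamma\nu}\;T.
\end{equation}

\emph{Step 3: transfer to all rounds.} The function $e_t$ is $\G_{t-1/2}$-measurable. It satisfies
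\[
|e_t(\bm x)-e_t(\bm x')|\le\sum_{k\ne i}\Gamma(|u_{t,k}|+|\theta_k|)\,|x_k-x_k'|,
\]
and these weights sum to at most $2\lambda\Gamma$. Each clock rings in $(t-\eta,t]$ with probability at most $\eta$. This fact and Lemma~\ref{lem:steer} with $S=\{i\}$ give, respectively,
\begin{align*}
\E[e_t(X^t)\mid\G_{t-\eta}]&\le e_t(X^{t-\eta})+4\lambda\Gamma\eta,\\
\E[\one_t^-e_t(X^t)\mid\G_{t-\eta}]&\ge\tfrac16(\kappa\eta)^2\big(e_t(X^{t-\eta})-8\lambda\Gamma\eta\big).
\end{align*}
Eliminate $e_t(X^{t-\eta})$, sum over $t$, and apply Fact~\ref{fact:azuma} to both sums. By \eqref{eq:minus} and \eqref{eq:nu},
\[
\frac1T\sum_te_t(X^t)\le\nu+12\lambda\Gamma\eta+\frac6{(\kappa\eta)^2}\big(10\sqrt{\lambda\Gamma\nu}+\nu\big)\le\frac{\kappa^2\xi}2.
\]

\emph{Step 4: the signal.} If $X_i^t=-1$, set $P_t=Q_t=0$. Otherwise set $P_t=Y_t$ and let $Q_t$ be $y_t$ clipped to $[\kappa,1]$. In the latter case $c(t)=F(H_t)e^{\ip{2\bth}{\bm z_t}}$ and $F(H_t)\in[\kappa,1]$. Hence $q_t\ge\kappa$ and $|b_t|\le e_t(X^t)/\kappa+2\nu$. Summing gives $\sum_t|b_t|\le\xi\kappa T$.
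\end{proof}

\section{Parameter Learning}

We now recover $\bvt$ from a $(B,\rho)$-signal, using the convex losses
\[
\ell_t(\bm v)=Q_te^{\ip{\bm v}{\bm z_t}}-P_t\ip{\bm v}{\bm z_t}.
\]
Throughout this section we assume that, for a large absolute constant $C$,
\begin{equation}\label{eq:T}
T\ge C\Big(\frac{\lambda B}{\kappa\xi\rho}\Big)^2\log\frac n{\beta\xi}.
\end{equation}
For $\|\bm v\|_1\le2\lambda$ we have $\|\nabla\ell_t(\bm v)\|_\infty\le2B/\kappa$. By Facts~\ref{fact:eg} and~\ref{fact:azuma}, every regret below is then at most $\xi\rho T$. With high probability, so is the deviation of a sum of terms of size $O(\lambda B/\kappa)$ from the sum of their conditional means. For sums of indicators, the deviation is at most $\zeta T/4$.

\begin{lemma}\label{lem:excess}
Fix any $\bvt$ with $\|\bvt\|_1\le2\lambda$, and define $b_t$ from it as in Definition~\ref{def:signal}. Let $\chi_t\in\{0,1\}$ and $\bm v_t$ be $\G_t$-measurable with $\|\bm v_t\|_1\le2\lambda$. With high probability,
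\[
\sum_t\chi_t\big(\ell_t(\bm v_t)-\ell_t(\bvt)\big)\ge\frac\kappa2\sum_t\chi_tq_t\ip{\bm v_t-\bvt}{\bm z_t}^2-4\lambda\sum_t\chi_t|b_t|-\xi\rho T.
\]
\end{lemma}
\begin{proof}
With $a=\ip{\bvt}{\bm z_t}$ and $\Delta=\ip{\bm v_t-\bvt}{\bm z_t}$,
\[
\E[\ell_t(\bm v_t)-\ell_t(\bvt)\mid\G_t]=q_t\big(e^{a+\Delta}-e^a-e^a\Delta\big)-b_t\Delta.
\]
Both $a$ and $a+\Delta$ lie in $[-2\lambda,2\lambda]$. So the bracket is at least $\kappa\Delta^2/2$ by Taylor's theorem, and $|\Delta|\le4\lambda$. Now apply Fact~\ref{fact:azuma}.
\end{proof}

\subsection{Regression with Additive Signals}

\begin{algorithm}[H]
\caption{FitRow$(i)$}\label{alg:fit}
Run exponentiated gradient (Fact~\ref{fact:eg}) on $\ell_1,\dots,\ell_T$ over $\{\bm v:\|\bm v\|_1\le2\lambda\}$\;
Output the coordinatewise median $\widehat{\bm v}$ of the iterates $\bm v_1,\dots,\bm v_T$\;
\end{algorithm}

\begin{proposition}\label{prop:add}
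Given an additive signal for $\bvt$, Algorithm~\ref{alg:fit} takes $O(nT)$ operations, and with high probability $|\widehat v_j-\vartheta_j|\le\eps$ for all $j\ne i$.
\end{proposition}
\begin{proof}
The regret bound and Lemma~\ref{lem:excess} with $\chi_t=1$ give
\begin{equation}\label{eq:pred}
\frac\kappa2\sum_tq_t\ip{\bm v_t-\bvt}{\bm z_t}^2\le(4\lambda+2)\xi\rho T\le6\lambda\xi\rho T.
\end{equation}
Call round $t$ \emph{bad} if $|v_{t,j}-\vartheta_j|\ge\eps/2$ for some $j\ne i$. Suppose that at least $T/2$ rounds are bad. The iterate $\bm v_t$ is $\G_{t-1/2}$-measurable. By Corollary~\ref{cor:anti} and concentration, at least $\zeta T/4$ rounds then have $X_i^t=+1$ and $|\ip{\bm v_t-\bvt}{\bm z_t}|\ge\eps/4$. So the left side of \eqref{eq:pred} is at least $\kappa\eps^2\zeta\rho T/128$, which contradicts \eqref{eq:params}. Hence most rounds are not bad, and the median is within $\eps/2$ of $\vartheta_j$ for each $j\ne i$.
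\end{proof}

\subsection{Tournaments with Multiplicative Signals}

The multiplicative signal uses far shorter bursts when $\kappa$ is small. However, its weights $q_t$ vary so much that the bias in heavy rounds can hide the information in light rounds. We avoid this by comparing two candidate values of $\theta_j$ only on the rounds where their predictions disagree.

\begin{algorithm}[H]
\caption{FitEntry$(i,j)$}\label{alg:duel}
Let $\mathcal A\subseteq[-\lambda,\lambda]$ be a grid of at most $\xi^{-2}$ points that is within $\kappa\xi$ of every point of $[-\lambda,\lambda]$\;
\For{each pair $a,a'\in\mathcal A$ with $|a-a'|\ge\eps/2$}{
Run two copies of exponentiated gradient, with iterates $\bm v_t\in\{\bm v:v_j=a,\ \|\bm v_{-j}\|_1\le\lambda\}$ and $\bm v'_t\in\{\bm v:v_j=a',\ \|\bm v_{-j}\|_1\le\lambda\}$\;
In round $t$ give both the loss $\chi_t\ell_t$, where $\chi_t=\one\{|\ip{\bm v_t-\bm v_t'}{\bm z_t}|\ge\eps/4\}$\;
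The value whose copy has strictly smaller total loss wins the match\;
}
Output any $a\in\mathcal A$ that wins all of its matches\;
\end{algorithm}

\begin{proposition}\label{prop:mult}
Given a multiplicative signal for $\bth$ and $j\ne i$, Algorithm~\ref{alg:duel} takes $O(nT\xi^{-4})$ operations. It outputs $\theta_j\pm\eps$ except with probability $\xi^{-2}\beta(\xi/n)^{10}$.
\end{proposition}
\begin{proof}
Let $a\in\mathcal A$ be nearest to $\theta_j$. It suffices to show that $a$ wins each of its matches with high probability. In that case an output exists, and every possible output is within $\eps/2$ of $a$.

Let $\bvt$ be $\bth$ with coordinate $j$ replaced by $a$. This changes $e^{\ip{\bth}{\bm z_t}}$ by at most $\xi$, so the bias relative to $\bvt$ satisfies $|b_t|\le2\xi q_t$. Fix an opponent $a'$ and put
\[
W=\sum_t\chi_tq_t,\qquad\Lambda=\sum_t\chi_t(\ell_t(\bm v_t)-\ell_t(\bvt)),\qquad\Lambda'=\sum_t\chi_t(\ell_t(\bm v'_t)-\ell_t(\bvt)).
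\]
Corollary~\ref{cor:anti} applied to $\bm v_t-\bm v_t'$ gives $W\ge\rho\zeta T/2$ with high probability. Thus $\xi\rho T\le2\xi W/\zeta$. When $\chi_t=1$,
\[
\ip{\bm v_t-\bvt}{\bm z_t}^2+\ip{\bm v'_t-\bvt}{\bm z_t}^2\ge\eps^2/32.
\]
Applying Lemma~\ref{lem:excess} to both copies gives $\Lambda+\Lambda'\ge(\kappa\eps^2/64-16\lambda\xi)W-2\xi\rho T$. The vector $\bvt$ lies in the domain of the first copy, so $\Lambda\le\xi\rho T$. Therefore
\[
\Lambda'-\Lambda\ge\Big(\frac{\kappa\eps^2}{64}-16\lambda\xi-\frac{8\xi}\zeta\Big)W>0,
\]
because $16\lambda\xi+8\xi/\zeta\le24\lambda\xi/\zeta=0.012\,\kappa^2\eps^2$. So $a$ wins.
\end{proof}

\subsection{External Fields}

\begin{lemma}\label{lem:field}
Suppose we have a signal of either kind for $\bvt$, and a $\G_0$-measurable vector $\bm v$ with $v_i=0$ and $\sum_{k\ne i}|v_k-\vartheta_k|\le\eps/4$. Let $I=\{t:X_i^t=+1\}$. With high probability,
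\[
\log\frac{\sum_{t\in I}Q_t}{\sum_{t\in I}P_te^{-\ip{\bm v}{\bm z_t}}}=\vartheta_i\pm\eps.
\]
\end{lemma}
\begin{proof}
Let $W=\sum_{t\in I}q_t$. Lemma~\ref{lem:steer} and concentration give $W\ge\rho\zeta T/2$. So for either kind of signal, both $\xi\rho T$ and $\sum_{t\in I}|b_t|$ are at most $2\xi W/\zeta$. For $t\in I$ we have $z_{t,i}=-1$, and hence
\[
p_te^{-\ip{\bm v}{\bm z_t}}=q_te^{-\vartheta_i\pm\eps/4}\pm2|b_t|/\kappa.
\]
By Fact~\ref{fact:azuma}, the numerator is $W\pm2\xi W/\zeta$ and the denominator is $We^{-\vartheta_i\pm\eps/4}\pm6\xi W/(\kappa\zeta)$. Since $e^{-\vartheta_i-\eps/4}\ge\kappa/2$, both additive errors have relative size at most $12\xi/(\kappa^2\zeta)\le\eps/8$. The claim follows by taking logarithms.
\end{proof}

\subsection{Final Algorithmic Guarantees}\label{sec:final}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:reg}, one can compute $\widehat A$ with $\max_{i,j}|\widehat A_{ij}-A_{ij}|\le\eps$ with probability at least $1-\beta$, using any of the following resources. All implicit constants are absolute.
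\begin{enumerate}
\item[(a)] Observation time $T=(L\kappa^{-K})^{O(K)}\log(n/\beta)$ with $K=O(\kappa^{-1/2}\log(1/\kappa\eps))$, and runtime $O(n^2T)$.
\item[(b)] The same expression for $T$ with $K=O(\log(1/\kappa)\log(1/\kappa\eps))$, and runtime $\poly(1/\kappa\eps)\,n^3T$.
\item[(c)] For a $\Gamma$-consistent chain, $T=\poly(\Gamma/\kappa\eps)\log(n/\beta)$ and runtime $\poly(\Gamma/\kappa\eps)\,n^2\log(n/\beta)$.
\end{enumerate}
If the maximum degree is known to be at most $d$, then the same bounds with $\eps/(16d)$ in place of $\eps$ also give $\widehat{\bm h}$ with $\|\widehat{\bm h}-\bm h\|_\infty\le\eps$.
\end{theorem}
\begin{proof}
For (a), apply Proposition~\ref{prop:add} at each site to the additive signal of Corollary~\ref{cor:signals}. For (b), apply Proposition~\ref{prop:mult} to the multiplicative signal for each pair $i\ne j$. In both cases $(P_t,Q_t)$ is read from a table indexed by the number of flips, capped at $K$. For (c), apply Proposition~\ref{prop:add} to the signal of Proposition~\ref{prop:cons} and halve the output. The stated values of $T$ satisfy \eqref{eq:T}, and a union bound gives the success probability.

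For the fields, first learn $A$ to accuracy $\eps_1=\eps/(16d)$, and zero out the entries of magnitude at most $\eps_1$. Every surviving entry is a true edge, so each row has $\ell_1$ error at most $2d\eps_1=\eps/8$. The process after any fixed time is again regular. Apply Lemma~\ref{lem:field} on a fresh stretch of the trajectory, with $\bm v$ equal to the estimated row. In case (c), double $\bm v$ and halve the result. Use failure probability $\beta/2$ in each phase.
\end{proof}

For fixed $\kappa$, part (a) has $K=O(\log(1/\eps))$, which gives Theorem~\ref{thm:i1}.

\section{A Matching Lower Bound}

Fix $L\ge1$ and $\eps\le e^{-10}$. In this section,
\[
K=\Big\lfloor\frac{\log(1/\eps)}{10}\Big\rfloor,\qquad\eta=\eps^{1/4},\qquad
\mathcal S=\Big\{\frac18+\frac a{8K}:a=0,\dots,K\Big\}.
\]
For a measure $\mu$ on $\mathcal S$, write $m_k(\mu)=\sum_ss^k\mu(s)$.

\subsection{Rescaling Odd Moments}

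\begin{lemma}\label{lem:mom}
Let $y\in\{-1,1\}$, and let $\mu$ be a distribution on $\mathcal S$ with $\mu\ge\eta/(K+1)$ pointwise. There is a distribution $\Phi_y\mu$ with $(1-\eta)\mu\le\Phi_y\mu\le(1+\eta)\mu$ such that, for $0\le k\le K$,
\[
m_k(\Phi_y\mu)=\begin{cases}m_k(\mu)&k\text{ even},\\ e^{\eps y}\,m_k(\mu)&k\text{ odd}.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $(l_s)_{s\in\mathcal S}$ be the Lagrange basis polynomials for $\mathcal S$, and define
\[
\Phi_y\mu(s)=\mu(s)+(e^{\eps y}-1)\sum_{x\in\mathcal S}\mu(x)\,\frac{l_s(x)-l_s(-x)}2.
\]
The moment identities follow from $\sum_ss^kl_s(x)=x^k$. The case $k=0$ shows that the total mass is $1$. For the $a$th point $s$ and $|x|\le1/4$,
\[
|l_s(x)|\le\frac{2^{-K}(8K)^K}{a!\,(K-a)!}\le\frac{(8K)^K}{K!}\le(8e)^K.
\]
Moreover $2(K+1)(8e)^K\le(32e)^K\le e^{5K}\le\eps^{-1/2}$. Hence $|\Phi_y\mu-\mu|\le2\eps(8e)^K\le\eta^2/(K+1)\le\eta\mu$.
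\end{proof}

\subsection{Two Nearly Indistinguishable Processes}

We define a process on two sites with zero fields and coupling $J\in\{0,\eps\}$. The sites share a hidden speed $s\in\mathcal S$, and
\[
r_1^\sigma=s\,e^{\sigma JX_2},\qquad r_2^\sigma=s\,e^{\sigma JX_1}.
\]
With $y=X_1X_2$, each site flips at rate $se^{-Jy}$. Whatever the value of $J$, the process carries two distributions $\mu^0$ and $\mu^\eps$ on $\mathcal S$. Initially $X=(1,1)$, $\mu^0$ is uniform, $\mu^\eps=\Phi_1\mu^0$, and $s\sim\mu^J$. There are three kinds of events. The last two are driven by auxiliary clocks.
\begin{itemize}
\item \textbf{Flips}, at total rate $2se^{-Jy}$. The speed is kept. Both distributions are multiplied by the function $s\mapsto s$ and renormalized.
\item \textbf{Refreshes}, at rate $2(1-se^{-Jy})$. The speed is redrawn from $\mu^J$. Both distributions are kept.
\item \textbf{Checkpoints}, at rate $L/\eta$. Set $\mu^0_{\rm new}=(1-\eta)\mu^0+\eta\,\mathrm{Unif}(\mathcal S)$ and $\mu^\eps_{\rm new}=\Phi_y\mu^0_{\rm new}$. The speed is kept with probability $1-4\eta$. Otherwise it is redrawn from $(\mu^J_{\rm new}-(1-4\eta)\mu^J)/(4\eta)$.
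\end{itemize}

\begin{lemma}\label{lem:valid}
Both processes are well defined and $(1/16,L)$-regular.
\end{lemma}
\begin{proof}
We must check that $\mu^J_{\rm new}\ge(1-4\eta)\mu^J$. This is clear for $J=0$. At time $0$ and after each checkpoint, $\mu^\eps/\mu^0\in[1-\eta,1+\eta]$. Until the next checkpoint both distributions are reweighted by the same function, so $\mu^\eps/\mu^0\le(1+\eta)/(1-\eta)$. Therefore
\[
\mu^\eps_{\rm new}\ge(1-\eta)^2\mu^0\ge\frac{(1-\eta)^3}{1+\eta}\,\mu^\eps\ge(1-4\eta)\mu^\eps.
\]
The rates lie in $[1/16,1/2]$ and have the correct ratios. The rates of a site do not jump when that site flips. Each jump of a rate has size at most $1/7$, and jumps occur with intensity at most $2+4\eta\cdot L/\eta\le6L$. This gives bounded drift.
\end{proof}

The \emph{record} consists of the times and kinds of all events in $[0,T]$, together with the site of each flip. It determines the trajectory and both distributions $\mu^0,\mu^\eps$. Let $\mathbb P_J$ be its law.

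\begin{proposition}\label{prop:kl}
$\mathrm{KL}(\mathbb P_\eps\,\|\,\mathbb P_0)\le4T(2\eta/L)^K$.
\end{proposition}
\begin{proof}
The total event rate is the constant $2+L/\eta$. The event times thus form a Poisson process that is independent of the sequence of states. Each event is a checkpoint with a fixed probability, independently of the past. Call the other events \emph{trials}. A trial is a flip of a uniformly random site with probability $se^{-Jy}$, and otherwise it is a refresh.

We claim that under coupling $J$, the law of $s$ given the record so far is $\mu^J$. This holds initially. A flip has likelihood proportional to $s$, so Bayes' rule preserves the claim. After a refresh, $s$ is a new sample from $\mu^J$. A checkpoint carries no information about $s$, and its redrawing rule maps $\mu^J$ to $\mu^J_{\rm new}$. The claim follows by induction.

Consider a trial that comes after exactly $k$ flips since the last checkpoint, counting time $0$ as a checkpoint. Let $\bar\mu^J$ and $\bar y$ be the values just after that checkpoint. Given the record, the trial is a flip with probability
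\[
e^{-J(-1)^k\bar y}\cdot\frac{m_{k+1}(\bar\mu^J)}{m_k(\bar\mu^J)}.
\]
If $k<K$, Lemma~\ref{lem:mom} shows that the ratio of moments for $J=\eps$ is $e^{\eps(-1)^k\bar y}$ times that for $J=0$. So the two probabilities are \emph{equal}. If $k\ge K$, they are some $a\in[1/16,1/2]$ for $J=\eps$ and $b\in[1/8,1/4]$ for $J=0$. The corresponding Bernoulli divergence is at most $(a-b)^2/(b(1-b))\le2$.

By the chain rule, the divergence is at most twice the expected number of trials whose $K$ preceding events are all trials. That number is at most $2T\,(2/(2+L/\eta))^K\le2T(2\eta/L)^K$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge16$, $L\ge1$ and $\eps\le e^{-10}$. Consider $(1/16,L)$-regular dynamics for models with zero fields and a single edge, of weight $\eps$. Any algorithm that finds the edge with probability at least $2/3$ on all of them needs
\[
T\ge\tfrac1{12}\,(L/\eps)^{\log(1/\eps)/160}\,\log\lfloor n/2\rfloor.
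\]
In particular, the same bound holds for estimating $A$ to accuracy $\eps/3$.
\end{theorem}
\begin{proof}
Run $N=\lfloor n/2\rfloor$ independent two-site processes, and give any leftover site the rates $1/2$. One uniformly random pair has $J=\eps$ and the others have $J=0$. The mutual information between that pair and the records is at most the average divergence from the law in which every $J$ is $0$. By Proposition~\ref{prop:kl}, it is at most $4T(2\eta/L)^K$. By Fano's inequality, it is at least $\frac23\log N-\log2\ge\frac13\log N$. Finally, $L/(2\eta)\ge(L/\eps)^{1/8}$ and $K\ge\log(1/\eps)/20$.
\end{proof}

\subsection{Comparison with Visible Attempts}

In these instances, the rates of a site do not jump at any ring of its own clock. Such dynamics become easy once the rings are visible.

\begin{proposition}\label{prop:attempts}
Suppose that Assumption~\ref{as:reg} holds, the ring times are observed, and $r_i^\pm$ do not jump at rings of clock $i$. Then $T=\poly(L/\kappa\eps)\log(n/\beta)$ suffices to learn $A$ to accuracy $\eps$ with probability $1-\beta$.
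\end{proposition}
\begin{proof}
Let $\tau_1$ be the first ring of clock $i$ after $t$. Let $Y'_t$ be $2\delta^{-2}$ times the indicator that this ring causes no flip and that $i$ flips in $(\tau_1,t+\delta]$. Rings without a flip have intensity $1-c(u-)$ and leave $c$ unchanged. By \eqref{eq:ind} with $m=1$ and Fact~\ref{fact:comp}, this event has conditional probability
\[
\int_t^{t+\delta}\E\big[\one\{u<\tau_1\}\,c(u)(1-c(u))\mid\G_t\big](t+\delta-u)\,du\ \pm\ (1+L)\delta^3/6.
\]
Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$, the inner expectation is $c(t)(1-c(t))\pm(1+L)(u-t)$. So $\E[Y_t'\mid\G_t]=c(t)(1-c(t))\pm2L\delta$.

Take $P_t=Y_{t,1}-Y_t'$ and $Q_t=Y_{t,2}$. Then $p_t=c(t)^2\pm4L\delta$ and $q_t=s_t^2\pm4L\delta$. With $\delta=\kappa^3\xi/(16L)$, equation \eqref{eq:db} shows that this is an additive $(2\delta^{-2},\kappa^2/2)$-signal for $2\bth$. Apply Proposition~\ref{prop:add} at each site.
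\end{proof}

\appendix
\section{Auxiliary Tools}

\begin{fact}[Exponentiated gradient]\label{fact:eg}
Let $\mathcal K$ be the convex hull of $N$ given points. Let $\ell_1,\dots,\ell_T$ be convex differentiable losses with $|\ip{\nabla\ell_t(\bm v)}{\bm w-\bm w'}|\le D$ for all $\bm v,\bm w,\bm w'\in\mathcal K$. There is a deterministic rule that chooses $\bm v_t\in\mathcal K$ from $\ell_1,\dots,\ell_{t-1}$ and guarantees, for every such sequence,
\[
\sum_t\ell_t(\bm v_t)\le\min_{\bm v\in\mathcal K}\sum_t\ell_t(\bm v)+D\sqrt{T\log N}.
\]
\end{fact}

This is the exponentially weighted average of the $N$ points applied to the linearized losses \cite[Theorem 2.2]{CL06}. The guarantee holds pathwise, so $\ell_t$ may depend on $\bm v_t$. An $\ell_1$ ball in $\mathbb R^n$ has $N=2n$, and the set $\Omega$ in Proposition~\ref{prop:cons} has $N=M+2$. In both cases a round takes $O(N)$ operations.

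\begin{fact}[Azuma--Hoeffding]\label{fact:azuma}
If $W_t$ is $\mathcal H_t$-measurable for a filtration $(\mathcal H_t)$ and $|W_t|\le D$, then with probability at least $1-\beta'$,
\[
\Big|\sum_{t=1}^T\big(W_t-\E[W_t\mid\mathcal H_{t-1}]\big)\Big|\le D\sqrt{2T\log(2/\beta')}.
\]
\end{fact}

\begin{fact}[Compensation formula {\cite[Chapter II]{Bre81}}]\label{fact:comp}
Let a counting process $N$ have bounded $(\G_t)$-intensity $a(u)$. For every bounded predictable process $f$, every fixed $b$, and every stopping time $\tau\le b$,
\[
\E\Big[\int_{(\tau,b]}f(u)\,dN(u)\ \Big|\ \G_\tau\Big]=\E\Big[\int_\tau^bf(u)\,a(u)\,du\ \Big|\ \G_\tau\Big].
\]
\end{fact}

\end{document}
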